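\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\def\cost{\operatorname{cost}}
\def\opt{\operatorname{opt}}
\def\gain{\operatorname{gain}}
\def\est{\operatorname{est}}
\def\err{\operatorname{err}}
\def\Rec{\operatorname{Rec}}
\def\old{\mathrm{old}}
\def\new{\mathrm{new}}
\def\F{\mathcal F}
\def\E{\mathbb E}
\def\R{\mathbb R}

\title{Stable and Certified Clustering in Minor-Free and Doubling Metrics\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering instance is $\alpha$-stable if stretching its distances by factors of at most $\alpha$ cannot change its optimal clusters. Agarwal, Chang, Munagala, Taylor, and Welzl solved low-dimensional Euclidean instances with $\alpha\ge2+\sqrt3$ in time near-linear in the number of points, and asked whether $\alpha$ can be reduced. We show that every constant $\alpha>1$ suffices for $k$-median and $k$-means. Our randomized algorithm takes $n\log^{O(1)}(n\Delta)$ time for all $k$, where $\Delta$ is the spread. Besides fixed-dimensional Euclidean spaces, it handles planar graphs, graphs excluding a fixed minor, and graphs of bounded doubling dimension.

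We then remove the promise of stability. On every input from these classes, and for any constant $\gamma>0$, we compute in $n^{1+\gamma}\log^{O(1)}(n\Delta)$ time a clustering that is exactly optimal for an $\alpha$-perturbation of the input. It contains every cluster that is stable on its own, whatever the rest of the data looks like.
\end{abstract}

\section{Introduction}

The $k$-median and $k$-means problems ask for $k$ centers minimizing the sum of the distances, or squared distances, from the data points to their nearest centers. Both are NP-hard in the plane. Approximation schemes exist in low dimensions and in planar graphs, but they control only the cost. They may get a cluster entirely wrong if it accounts for a small share of that cost.

Perturbation stability~\cite{bl,abs} is a standard condition under which one can hope to find the clusters themselves. It requires the optimal partition to survive when each distance is stretched by a factor of at most $\alpha$. The condition is mild when $\alpha$ is close to $1$, and restrictive when $\alpha$ is large.

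Agarwal et al.~\cite{acmtw} began the study of near-linear time algorithms for stable instances. In fixed dimension they obtained $O(nk^2+n\operatorname{polylog}n)$ time for any constant $\alpha>2+\sqrt3$. At this level of stability, the diameter of a cluster is at most its distance to the rest of the data. They left smaller $\alpha$ open, and noted that inputs may fail to satisfy the assumption. They also identified an obstacle. The local-search algorithms known for small $\alpha$ exchange many centers at a time, and there are already quadratically many ways to exchange two. This suggests the question: \emph{Can an arbitrarily small amount of stability, possibly present in only part of the data, be exploited in nearly linear time?}

\subsection{Our Results}

We answer this question positively. Throughout the paper, $h$ is a constant and $G$ is an edge-weighted graph that either excludes $K_h$ as a minor or has a shortest-path metric of doubling dimension at most $h$. The graph has $n$ vertices and edges in total, and spread $\Delta$. The clients and the candidate centers are arbitrary sets of vertices, and $k$ is part of the input.

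\begin{theorem}\label{T:stable}
Fix $\alpha>1$. The optimal clusters of an $\alpha$-stable $k$-median or $k$-means instance on $G$ can be computed, with high probability, in $O(n\log^{13}(n\Delta))$ time.
\end{theorem}

\begin{theorem}\label{T:cert}
Fix $\alpha>1$ and $\gamma>0$. For every $k$-median or $k$-means instance on $G$, one can compute in $O(n^{1+\gamma}\log^{13}(n\Delta))$ time a solution that, with high probability, is exactly optimal for an $\alpha$-perturbation of the instance.
\end{theorem}

Algorithms with the guarantee of Theorem~\ref{T:cert} are called \emph{$\alpha$-certified}~\cite{mm}. We note three consequences of our methods.

\begin{description}
\item[Partly stable data.] A set that is an optimal cluster under all $\alpha$-perturbations, as in~\cite{bw}, is a cluster of the solution in Theorem~\ref{T:cert}. No assumption is needed on its size or on the other clusters.
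\item[Euclidean spaces.] Both theorems hold in $\R^h$, with discrete or continuous centers, at the price of one more logarithmic factor (Appendix~\ref{A:euclid}). For $k$-median and $k$-means, this resolves the question of~\cite{acmtw} and removes the dependence on $k$.
\item[Approximation.] As a by-product, we get a near-linear time approximation scheme on $G$ that opens at most $k$ centers (Remark~\ref{R:ptas}).
\end{description}

\begin{remark}
The hidden constants grow very quickly with $h$, $1/(\alpha-1)$, and $1/\gamma$. Theorem~\ref{T:stable} returns the optimal partition, but not necessarily an exactly optimal center for each part. As in~\cite{acmtw}, perturbations need not be metric or symmetric. Unlike the dynamic program of~\cite{acmtw}, our algorithms are randomized, depend on the spread, and do not cover $k$-center.
\end{remark}

\subparagraph*{Techniques.}
We run local search with a small penalty for every reassigned client. The main step finds, in near-linear time, a logarithmic fraction of the best improvement available under a somewhat larger penalty. Its error is proportional to the cost of the clients that need to move. An approximation scheme errs in proportion to the cost of all clients, which is too much for exact recovery.

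To implement this step, we break an improvement into swaps of constant size, each confined to one distance scale. Within a scale, paths can be routed through a constant number of \emph{hubs} per vertex. After a random restriction the hubs form a graph of bounded tree-depth, and dynamic programming selects many swaps at once.

The gap between the two penalties prevents this step from converging by itself. On stable instances we close the gap by recentering the clusters. On arbitrary instances we raise the penalty over time, with a schedule that depends on the length of each connection.

\subsection{Related Work}

When the centers are chosen among the clients, $3$-stable instances in general metrics can be solved in polynomial time~\cite{abs}. The threshold was lowered to $1+\sqrt2$~\cite{bli} and then to $2$~\cite{amm}. Local search was analyzed for $\alpha>3$ in~\cite{cs,bw}, and used for certified clustering in~\cite{mm}. A $(1+\varepsilon)$-certified algorithm is known for planar independent set~\cite{aabcd}.

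Friggstad, Khodamoradi, and Salavatipour~\cite{fks} solve $(1+\varepsilon)$-stable instances in doubling metrics in polynomial time, with an exponent depending on $\varepsilon$ and the dimension; see also~\cite{kmz}. Their notion of stability fixes the optimal centers rather than the clusters. They also prove conditional hardness in unbounded dimension. We know of no published near-linear time exact algorithm for stable instances in planar graphs, for any constant $\alpha$, and of no published $(1+\varepsilon)$-certified clustering algorithm with almost-linear running time.

Local search is an approximation scheme in doubling metrics~\cite{frs} and in minor-free graphs~\cite{ckm}. Doubling metrics also admit a near-linear time scheme~\cite{cfs}. For planar $k$-median there is an efficient scheme opening $(1+\varepsilon)k$ centers~\cite{cpp}, and a scheme with running time $\tilde O(n(k/\varepsilon)^{\operatorname{poly}(1/\varepsilon)})$~\cite{bjkw}. General graphs admit constant-factor approximations in near-linear time~\cite{fnrs}.

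We borrow several ideas. Isolated pairs, the deletion of cheap centers, and divisions of Voronoi diagrams come from~\cite{ckm}. Grouping centers by their distance to the other solution comes from~\cite{frs}. Cohen-Addad~\cite{ca} used dynamic programming to perform many Euclidean swaps together. Bourneuf and Pilipczuk~\cite{bp} applied weak coloring numbers to minor-free metrics. Our random restrictions are a form of color coding~\cite{ayz}. The penalized objective is that of Ekeland's variational principle~\cite{eke}, and an improvement threshold that rises between phases appears in distributed local search~\cite{balliu}.

\section{Definitions and Preliminaries}

\subparagraph*{Clustering.}
We assume that $G$ is connected, with shortest-path metric $d$, minimum distance $1$, and diameter $\Delta$. Put $L=\log(n\Delta)$. Let $X$ be the set of \emph{clients} and $\F$ the set of \emph{facilities}, with $|\F|\ge k$. Let $z=1$ for $k$-median and $z=2$ for $k$-means.

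A \emph{solution} is a map $\sigma\colon X\to\F$ with at most $k$ values. Its \emph{clusters} are the nonempty sets $X_s=\sigma^{-1}(s)$, and $\cost(\sigma)=\sum_p d(p,\sigma(p))^z$. With $\sigma$ we keep a set $S$ of exactly $k$ \emph{centers} containing its image, padded arbitrarily when necessary. For $Y\subseteq X$, write $\cost(Y,f)=\sum_{p\in Y}d(p,f)^z$ and $\opt(Y)=\min_{f\in\F}\cost(Y,f)$.

We work on a real RAM. \emph{High probability} means $1-(n\Delta)^{-c}$ for any desired constant $c$. In bounds on costs, $O(\cdot)$ hides only absolute constants. In running times and in bounds on the number of objects, it may also depend on the fixed parameters.

\subparagraph*{Stability.}
An \emph{$\alpha$-perturbation} is a function $d'$ on $X\times\F$ with $d\le d'\le\alpha d$. An instance is \emph{$\alpha$-stable} if all optimal solutions of all its $\alpha$-perturbations have the same clusters $X_1^*,X_2^*,\dots$. Put $\varepsilon=\min\{1,\alpha^z-1\}$. Multiplying each connection cost $d(p,f)^z$ by a factor in $[1,1+\varepsilon]$ gives an $\alpha$-perturbation.

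\subparagraph*{Penalties.}
Let $0<\beta\le1/4$. A \emph{$\beta$-penalty} is a function $P(x)=\pi(x)x^z$, computable in constant time, such that
\[
\beta\le\pi\le1/3\qquad\text{and}\qquad 1\le\pi(y)/\pi(x)\le y/x\quad\text{for }0<x\le y.
\]
Write $c^\pm(x)=x^z\pm P(x)$. Both $P$ and $c^+$ are increasing, and grow by a factor of at most $\lambda^3$ when their argument grows by a factor $\lambda\ge1$. Hence
\begin{equation}\label{E:lip}
c^+(y)-c^+(x)\le4(y-x)y^{z-1}\qquad(0\le x\le y).
\end{equation}
When comparing solutions $\sigma$ and $\tau$, we write
\[
Y=\{p:\sigma(p)\ne\tau(p)\},\quad a_p=d(p,\sigma(p)),\quad b_p=d(p,\tau(p)),\quad e_p=2\max\{a_p,b_p\}.
\]
Thus $d(\sigma(p),\tau(p))\le e_p$. For any nonnegative function $P$, define
\[
Q(\sigma,\tau)=\sum_{p\in Y}\bigl(P(a_p)+P(b_p)\bigr),\qquad
\gain_P(\sigma,\tau)=\cost(\sigma)-\cost(\tau)-Q(\sigma,\tau),
\]
and $\Psi_P(\sigma)=\max_\tau\gain_P(\sigma,\tau)$. Note that $0\le\Psi_P(\sigma)\le\cost(\sigma)$. Since $Q$ satisfies the triangle inequality,
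\begin{equation}\label{E:pot}
\Psi_P(\sigma')\le\Psi_P(\sigma)-\gain_P(\sigma,\sigma').
\end{equation}
For a $\beta$-penalty we also have
\begin{equation}\label{E:Q}
\beta\sum_{p\in Y}e_p^z\le\sum_{p\in Y}P(e_p)\le8Q(\sigma,\tau).
\end{equation}

Call $\sigma$ \emph{settled} if $c^-(a_p)\le c^+(d(p,S))$ for all $p$. Nearest-center assignments are settled, and a settled solution stays settled if $P$ increases.

The \emph{response} of $\sigma$ to a new center set $S'$ keeps $p$ at $\sigma(p)$ if $\sigma(p)\in S'$ and $c^-(a_p)\le c^+(d(p,S'))$. Otherwise it sends $p$ to a nearest center of $S'$. The response is settled, maximizes $\gain_P(\sigma,\cdot)$ among maps into $S'$, and is found by one run of Dijkstra's algorithm. Our algorithms hold only nearest-center assignments and responses, so they know every $a_p$ exactly.

\subparagraph*{Known tools.}
We use the following results.
\begin{enumerate}
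\item[(T1)] For every $\Lambda>0$ there is a random partition of the vertices of $G$ into parts of $d$-diameter at most $\Lambda$, with the following properties. In the minor-free case, an edge of length $x$ is cut with probability $O_h(x/\Lambda)$, and the partition can be sampled in $O(n\log n)$ time~\cite{kpr,ft}. In the doubling case, a ball of radius $x$ is cut with probability $O_h(x/\Lambda)$~\cite{gkl}.
\item[(T2)] In a graph with ordered nodes, $y$ \emph{weakly $\lambda$-reaches} $x$ if $x$ is the least node of some $y$--$x$ path with at most $\lambda$ edges. For fixed $h$ and $\lambda$, one can order a $K_h$-minor-free graph so that each node weakly $\lambda$-reaches $O(1)$ nodes, and list those nodes, in linear time~\cite[Section~3]{dv}.
\item[(T3)] Minor-free classes and bounded-degree classes have bounded expansion. This property is preserved by blowing up nodes into cliques of a fixed size, and by taking minors with branch sets of a fixed radius. For fixed $\chi$, a graph from such a class can be colored in linear time with $O(1)$ colors so that any $\chi$ colors induce a subgraph of tree-depth at most $\chi$~\cite{no}. That subgraph has no path on $2^\chi$ nodes.
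\item[(T4)] For every sufficiently large $t$, a connected $K_h$-minor-free graph on $m$ nodes is a union of edge-disjoint \emph{regions} with at most $t$ nodes each, as follows. Call a node a \emph{boundary node} if it lies in several regions. The numbers of boundary nodes of the regions sum to $O_h(m/\sqrt t)$~\cite[Theorem~3.3]{ckm}.
\end{enumerate}

\section{Hubs and the Cost of $1$-Clustering}

This section constructs the approximate distances used by the algorithm. We then use them to find good centers for all clusters of a partition at once.

\begin{lemma}\label{L:hubs}
Fix $\Gamma\ge1$ and $\eta>0$. Given $r>0$, put $u=r/\Gamma$. In $O(n\log n)$ time one can compute, for every vertex $v$, a random set $H(v)$ of at most $W=W(h,\Gamma,\eta)$ hubs and numbers $\ell(v,x)\in\frac u4\mathbb Z\cap[0,3r]$ for $x\in H(v)$, such that
\[
\hat d(v,w)=\min_{x\in H(v)\cap H(w)}\bigl(\ell(v,x)+\ell(w,x)\bigr)
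\]
has the following properties.
\begin{enumerate}
\item[(a)] Always $\hat d\ge d$.
\item[(b)] If $d(v,w)\le2r$, then $\hat d(v,w)\le d(v,w)+u$ with probability at least $1-\eta$.
\item[(c)] The \emph{hub graph}, which joins two hubs if they lie in a common set $H(v)$, belongs to a class of bounded expansion that depends only on $h,\Gamma,\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $G$ is minor-free. Apply (T1) with $\Lambda=u/4$, split the parts into connected components, and contract them. By Markov's inequality there is a constant $\lambda$ such that a fixed path of length at most $2r$ has at most $\lambda$ cut edges with probability at least $1-\eta$. Order the contracted graph by (T2).

For a part $x$, let $G_x$ be the subgraph of $G$ induced by the parts that weakly $\lambda$-reach $x$. For $v\in G_x$, let $\ell(v,x)$ be $d_{G_x}(v,x)+u/8$, rounded up to a multiple of $u/4$. Put $x$ in $H(v)$ if this number is at most $3r$. Each vertex lies in $O(1)$ graphs $G_x$, which gives the running time.

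Part (a) holds because parts have diameter at most $u/4$. If a shortest $v$--$w$ path has at most $\lambda$ cut edges, then it lies in $G_x$ for the least part $x$ that it meets. This gives (b). In the contracted graph, the sets $G_x$ are connected, have radius at most $\lambda$, and cover each node $O(1)$ times. The hub graph is a subgraph of their intersection graph, so (c) follows from (T3).

In the doubling case, take a greedy $u/4$-net. Let $H(v)$ consist of the net points within $2r+u/4$ of $v$, and round their distances up to get $\ell$. Truncated Dijkstra searches from the net points visit each vertex $O(1)$ times. The net point nearest to $v$ proves (b), and the hub graph has bounded degree.
\end{proof}

Write $c^+(Z,f)=\sum_{p\in Z}c^+(d(p,f))$.

\begin{lemma}\label{L:center}
Given a $\beta$-penalty and a partition of $X$, one can compute in $O(nL^4)$ time a facility $f_Z$ and a number $w_Z\ge c^+(Z,f_Z)$ for each part $Z$. With high probability, $w_Z\le(1+\beta)\min_fc^+(Z,f)$ for all $Z$.
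\end{lemma}

\begin{proof}
Let $\zeta$ be a small absolute multiple of $\beta$. For each power of two $r\in[1/n,4\Delta/\zeta]$, build $O(L)$ independent hub systems with $\Gamma=2/\zeta^2$ and $\eta=\zeta^3$. With high probability, the least of their estimates is at most $(1+\zeta)d(v,w)$ for all $v\ne w$.

For each system, store every facility $f$ under the keys $(J,(\ell(f,x))_{x\in J})$ for all $J\subseteq H(f)$. Keep one facility per key. Call a hub \emph{popular} for $Z$ if it belongs to at least $\eta|Z|/W$ clients of $Z$. There are at most $W^2/\eta$ popular hubs. Look up all $O(1)$ keys made of popular hubs, and make the results candidates for $Z$. If $Z$ is a single facility, it is also a candidate. Evaluate the $O(L^2)$ candidates using the distance estimates, and return the best with its estimated cost.

It remains to show that a good candidate is found. Let $o$ minimize $c^+(Z,\cdot)$, and write $c^+(Z,o)=|Z|\mu^z$. If $\mu=0$, then $Z=\{o\}$. Otherwise $1/n\le\mu\le2\Delta$, and we consider a system with $\mu/\zeta\le r<2\mu/\zeta$. Here $u\le\zeta\mu$. One of its candidates $f$ has the same $\ell$-values as $o$ on the popular hubs of $o$.

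Call $p\in Z$ \emph{near} if $d(p,o)\le r$. A near client is \emph{bad} if it shares an unpopular hub with $o$, or if $\hat d(p,o)>d(p,o)+u$. With probability at least $1/2$, there are at most $3\eta|Z|$ bad clients. Assume this happens.

Every near client that is not bad has $d(p,f)\le d(p,o)+\zeta\mu$. At least half of $Z$ lies within $2\mu$ of $o$, so $d(f,o)\le5\mu$. Clients that are not near therefore have $d(p,f)\le(1+5\zeta)d(p,o)$. The bad clients cost $O(\eta|Z|(\mu/\zeta)^z)$ in total. By~\eqref{E:lip}, $c^+(Z,f)\le(1+O(\zeta))c^+(Z,o)$. With high probability one of the $O(L)$ systems at this scale succeeds.
\end{proof}

\section{Multi-Swap Local Search}\label{S:ls}

Both main theorems rest on the following improvement step, which does not assume stability.

\begin{theorem}\label{T:step}
There is an absolute constant $C\ge2$ with the following property. Fix $h$ and $\beta$. Given a $\beta$-penalty $P$ and a settled solution $\sigma$, one can compute in $O(nL^9)$ time a random settled solution $\sigma'$ with
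\[
\gain_P(\sigma,\sigma')\ge0\qquad\text{and}\qquad\E\gain_P(\sigma,\sigma')\ge\frac cL\,\Psi_{CP}(\sigma),
\]
where $c=c(h,\beta)>0$.
\end{theorem}

\begin{corollary}\label{C:descent}
Given also $g\ge\Psi_P(\sigma)$ and $1\le K=O(n)$, one can compute in $O(K^2nL^{12})$ time a settled $\sigma'$ such that $\gain_P(\sigma,\sigma')\ge0$ and, with high probability, $\Psi_{CP}(\sigma')\le g/K$.
\end{corollary}

\begin{proof}
We may assume $g>0$. Repeat the step, accepting its result only if the gain is at least $cg/(2KL)$. Stop after $O(KL^2)$ consecutive rejections. By~\eqref{E:pot}, every gain is at most $g$, and at most $2KL/c$ results are accepted. While $\Psi_{CP}>g/K$, the expected gain is at least $cg/(KL)$. Each trial is then accepted with probability at least $c/(2KL)$, so with high probability we do not stop.
\end{proof}

\begin{remark}\label{R:ptas}
Take $\pi\equiv\beta$ for small $\beta$, $g=\cost(\sigma)$, and $K=1/\beta$. Then $(1-C\beta)\cost(\sigma')\le(1+C\beta)\mathrm{OPT}+\beta\cost(\sigma)$. So $O(L)$ repetitions give a $(1+O(\beta))$-approximation on any input.
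\end{remark}

\subsection{The Algorithm}

We choose the constants in the following order. Let $\Gamma=\exp(1/\beta)$, $\delta=\beta^3$, and $M=\lceil2/\delta\rceil$. Let $t=t(h,\beta)$ be given by Lemma~\ref{L:swaps}. Put
\[
q=2(M+1)t+1,\qquad\eta=\min\{\beta/\Gamma^2,\,1/(2qt)\},\qquad\chi=qt\,W(h,\Gamma,\eta).
\]
The algorithm builds two center sets and returns the response with the larger gain.

\subparagraph*{Recentering.}
Apply Lemma~\ref{L:center} to the clusters of $\sigma$. Replace $s$ by $f_{X_s}$ whenever $w_{X_s}<\sum_{p\in X_s}c^-(a_p)$. The gain is nonnegative, and with high probability it is at least
\[
\Rec(\sigma)=\sum_{s\in S}\Bigl(\sum_{p\in X_s}c^-(a_p)-(1+\beta)\min_fc^+(X_s,f)\Bigr)_+.
\]

\subparagraph*{Random choices.}
The second center set uses three kinds of random choices.
\begin{itemize}
\item Pick $\theta\in[0,1)$ uniformly. The \emph{scales} are the numbers $\Gamma^{i+\theta}$ for $i\in\mathbb Z$. For a scale $r$ we always write $u=r/\Gamma$, and call $(u,r]$ its \emph{window}. The algorithm uses the $O(L)$ scales whose windows meet $[1,\Delta]$.
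\item For each of these scales, build an independent hub system and color its hub graph by (T3), from a palette of fixed size at least $\chi$. Pick $\chi$ distinct colors uniformly. Hubs with these colors are \emph{active}.
\item Give each center of $S$ an independent \emph{slot}. The slot is $0$ with probability $1-\eta$, and otherwise uniform in $\{1,\dots,q\}$. Let $S_j$ be the set of centers in slot $j$, and $S_{<j}$ the set of those in lower slots.
\end{itemize}

\subparagraph*{Proposals.}
Fix a slot $j\ge1$ and a scale $r$, with hub distance $\hat d$. A facility of $S_j\cup(\F\setminus S)$ is \emph{free} if all its hubs are active. Consider sets of free facilities $A\subseteq S_j$ to close and $F\subseteq\F\setminus S$ to open. Put $T=(S_j\setminus A)\cup F$ and
\[
\est(v)=\min\{d(v,S_{<j})+2u,\ \hat d(v,T)\}.
\]
The pair $(A,F)$ is a \emph{proposal} if $\est(s)\le2r$ for all $s\in A$.

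A client with $a_p\in(u,r]$ has \emph{profit} $(c^-(a_p)-c^+(\est(p)))_+$. For a client with $\sigma(p)\in S_j$, put
\[
y_p=c^+\bigl(\min\{\est(p),a_p+2r\}\bigr),\qquad y_p^0=c^+\bigl(\min\{\hat d(p,\sigma(p)),a_p+2r\}\bigr).
\]
Its \emph{loss} is
\begin{equation}\label{E:loss}
(y_p-y_p^0)_++\mathbf 1[\sigma(p)\in A]\,\bigl(y_p^0-c^-(a_p)\bigr).
\end{equation}
This equals $\max\{y_p,y_p^0\}-c^-(a_p)\ge0$ if $\sigma(p)\in A$. It is zero otherwise, because then $\sigma(p)\in T$. All other profits and losses are zero. The \emph{value} of a proposal is its total profit minus its total loss.

\subparagraph*{Plans.}
A \emph{plan} consists of proposals for slots $1,\dots,q'$ at strictly increasing scales, where $0\le q'\le q$. Its value, its number $n_+$ of openings, and its number $n_-$ of closings are summed over the proposals. It is \emph{feasible} if $n_+\le n_-$. A feasible plan is \emph{safe} if $n_+<M$ or $(1+1/M)n_+\le n_-$.

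\begin{lemma}\label{L:sound}
Let $S'$ result from $S$ by carrying out a feasible plan. The gain of the response to $S'$ is at least the value of the plan.
\end{lemma}

\begin{proof}
We show by induction on the slot that $d(v,S')\le\est(v)$ for every $v$. We have $T\subseteq S'$. A center of $S_{<j}$ either stays open or is closed at a scale $r'\le u$. In the latter case it lies within $2r'\le2u$ of $S'$ by induction. This proves the claim.

The windows are disjoint, so a client profits in at most one proposal. If it does, its contribution to the gain is at least that profit. Consider a client with no profit. If its center stays open, it contributes at least zero. If its center is closed at scale $r$, then $d(p,S')\le\min\{\est(p),a_p+2r\}$. It then contributes at least $c^-(a_p)-y_p$, which is at least minus its loss.
\end{proof}

The second center set is obtained from the next lemma, which we prove in Section~\ref{S:dp}. Its gain is nonnegative because the empty plan is safe.

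\begin{lemma}\label{L:dp}
In $O(nL^9)$ time one can find a feasible plan whose value is at least that of every safe plan.
\end{lemma}

\subsection{Local-Search Analysis}

We compare $\sigma$ with a solution $\tau$ whose image lies in a set $O$. Put $D_s=d(s,O)$ for $s\in S$, and $D_o=d(o,S)$ for $o\in O$. Both $D_{\sigma(p)}$ and $D_{\tau(p)}$ are at most $e_p$. We first remove the part of the improvement that recentering achieves, and then free up a few centers.

\begin{lemma}\label{L:spare}
For every solution $\tau$, with $Q=Q(\sigma,\tau)$, there is a solution $\tau'$ with image in a set $O'$ such that
\[
\cost(\tau')\le\cost(\tau)+\Rec(\sigma)+O(Q),\qquad Q(\sigma,\tau')=O(Q).
\]
Moreover, with $N=|S\setminus O'|$, we have $|O'\setminus S|\le N$, and $|O'\setminus S|\le(1-\delta)N$ if $N\ge1/\delta$.
\end{lemma}

\begin{proof}
Take $|O|=k$. For $o\in O\setminus S$, let $\rho_o=d(o,O\setminus\{o\})$, which is infinite if $k=1$. Call $o$ \emph{crowded} if $\rho_o\le D_o/\beta$. If $o$ is not crowded, the open ball of radius $\rho_o/2$ around it contains a center of $S$. Call $o$ \emph{isolated} if this ball contains exactly one such center $s_o$, and \emph{shared} if it contains more.

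These balls are disjoint and avoid $S\cap O$. Since $|S\setminus O|=|O\setminus S|$, there are at least as many crowded centers as shared ones. Let $N$ be the number of centers that are crowded or shared.

Replace each isolated $o$ by $s_o$. Let $Z$ be the set of clients with $\sigma(p)=s_o$ and $\tau(p)=o$ for some isolated $o$. Suppose that a client satisfies exactly one of these two equalities for a given isolated $o$. Then it belongs to $Y$ and has $e_p\ge\rho_o/2$, so $d(o,s_o)\le2\beta e_p$. Exchanging $o$ and $s_o$ changes its cost by $O(\beta e_p^z)$. By~\eqref{E:Q}, the replacement raises $\cost(\tau)$ by at most $\sum_{p\in Z}(a_p^z-b_p^z)+O(Q)$. Trying $f=o$ for each cluster $X_{s_o}$ shows in the same way that
\[
\Rec(\sigma)\ge\sum_{p\in Z}(a_p^z-b_p^z)-O(Q).
\]
The replacement adds no client to $Y$ and keeps every new distance at most $e_p$, so the penalty stays $O(Q)$. If $N<1/\delta$, we are done.

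Otherwise, let each crowded center point to its nearest other center of the original set $O$. A graph of out-degree at most one is $3$-colorable. So there are at least $N/6$ crowded centers none of which points to another. Among them, delete the $\lceil\delta N\rceil\le2\delta N$ centers with the least $\sum_{\tau(p)=o}e_p^z$. These sums total at most $12\delta\sum_Ye_p^z$.

Send the clients of each deleted $o$ to the center it points to, or to the replacement of that center. Their new distances are at most $b_p+2\rho_o\le3e_p/\beta$. The cost and the penalty both grow by $O(\delta\beta^{-2}\sum_Ye_p^z)=O(Q)$.
\end{proof}

Until the end of Lemma~\ref{L:plan}, we rename $\tau',O'$ as $\tau,O$, and define $Y,b_p,e_p,D$ accordingly. A \emph{swap at scale $r$} closes a set $A\subseteq S\setminus O$ and opens a set $F\subseteq O\setminus S$, where all members of $A\cup F$ have $D$-values in $(u,r]$.

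\begin{lemma}\label{L:swaps}
There is a constant $t=t(h,\beta)$ such that, for every $\theta$, some family of swaps has the following properties.
\begin{enumerate}
\item[(i)] Each swap has $|A|+|F|\le t$. The sets $A$ are disjoint, and the sets $F$ cover $O\setminus S$.
\item[(ii)] The \emph{waste} $\bigl(\sum|F|-|O\setminus S|\bigr)+\bigl(N-\sum|A|\bigr)$ is at most $\delta N/2$.
\item[(iii)] Let $(A,F)$ be a swap at scale $r$. Let $s\in A$, $o\in O$, and a vertex $v$ satisfy $d(v,s)+m\le r$, where $m=\max\{d(v,s),d(v,o)\}$. Then $v$ is within $m+u$ of a \emph{substitute}: either a member of $F$, or a center of $S$ that no swap closes at scale $r$ or above.
\end{enumerate}
\end{lemma}

\begin{proof}
We first observe that (iii) holds if some $w\in O$ has $d(v,w)\le m$ and $D_w\le u$. The center of $S$ nearest to $w$ then has $D$-value at most $u$, so it is a substitute. Call the at most $2N$ members of $S\triangle O$ \emph{sites}. We may assume $N>0$.

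Suppose $G$ is minor-free. Contract the Voronoi cells of the sites, breaking ties by a fixed order so that the cells are connected. Apply (T4). For each region and scale, form a swap from the sites of the region whose $D$-values lie in that window. It opens those in $O$ and closes the non-boundary ones in $S$. This gives (i), and it gives (ii) for large $t$.

For (iii), we may assume by the observation that $o\notin S$. Shortest paths from $s$ to $v$ and from $v$ to $o$ induce a walk on the sites. Every site on this walk is within $m$ of $v$, by the definition of Voronoi cells. Let $w$ be the first site on the walk that is $o$ or a boundary node. It belongs to the region of $s$. If $w\in S$, it is never closed. Otherwise $D_w\le d(w,s)\le r$, so either $w\in F$ or the observation applies.

In the doubling case, treat the sites of each window separately. Choose a $u$-net of those in $O$. Use (T1) to get parts of diameter $O_h(r/\delta)$ such that a ball of radius $2r$ is cut with probability at most $\delta/4$. Discard each site $s\in S$ whose ball of radius $2r$ is cut. Fix outcomes that discard at most $\delta N/4$ sites over all windows.

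Each part contains at most $t_0=t_0(h,\beta)$ net sites. Split its other remaining sites into full chunks of size $t-t_0$ and one smaller, possibly empty, chunk. Each chunk, together with all net sites of the part, forms a swap. The waste is at most $\delta N/4+2Nt_0/(t-t_0)$, which gives (ii) for large $t$. In (iii) we have $D_o\le d(s,o)\le r$. Either the observation applies to $o$, or some net site lies within $u$ of $o$. That site is within $2r$ of $s$, so it belongs to $F$.
\end{proof}

\begin{lemma}\label{L:groups}
The swaps can be partitioned into \emph{groups} of at most $q$ swaps, and the groups into $O(L)$ \emph{batches}, with two properties. All groups in a batch use the same set of scales. The numbers of openings and closings in any union of groups satisfy the conditions for a safe plan.
\end{lemma}

\begin{proof}
If $N<1/\delta$, the waste is zero, so $\sum|F|\le\sum|A|<M$. Give each swap weight $|F|-|A|$. If $N\ge1/\delta$, then $\sum|A|-\sum|F|\ge\delta N/2$ and $\sum|F|\le N$. Give each swap weight $(M+1)|F|-M|A|$. In both cases the total weight is nonpositive, and any subfamily of nonpositive weight has safe counts. Add dummy items of weight $1$ to make the total zero.

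The weights are integers in $[-B,B]$, where $B=(M+1)t$. A nonempty zero-sum family of them can be ordered so that all prefix sums stay in $[-B,B]$. It therefore has a nonempty zero-sum subfamily of size at most $2B+1=q$.

The \emph{type} of a swap is its scale together with its weight, and the dummies form one more type. There are $O(L)$ types. Take a zero-sum group of size at most $q$, and remove as many disjoint groups with the same multiset of types as possible. These form a batch. Repeat on the remaining items. Each batch decreases the count of some type and leaves it below $q$. This can happen at most $q$ times per type.
\end{proof}

\begin{lemma}\label{L:plan}
The expected value of the best safe plan is at least
\[
\frac{c'}L\bigl(\cost(\sigma)-\cost(\tau)-O(Q(\sigma,\tau))\bigr),\qquad\text{where }c'=c'(h,\beta)>0.
\]
\end{lemma}

\begin{proof}
For $p\in Y$, let $\xi_pe_p$ be the largest scale smaller than $e_p$, and put $\err_p=P(e_p)+\xi_pe_p^z$. We have $\E\xi_p=\int_0^1\Gamma^{-x}dx\le\beta$. By~\eqref{E:Q},
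\begin{equation}\label{E:err}
\E_\theta\sum_{p\in Y}\err_p\le16Q(\sigma,\tau).
\end{equation}
Now fix $\theta$, the swaps, the groups, and the batches.

\emph{Nominal values.} Consider a client with $b_p<a_p$, and let $(u,r]$ be the window containing $a_p$. Then $u\le\xi_pe_p$. If $D_{\tau(p)}\in(u,r]$, \emph{credit} $p$ to one swap that opens $\tau(p)$.

Otherwise we claim that $a_p^z-b_p^z=O(\err_p)$. If $D_{\tau(p)}\le u$, then $a_p^z\le(b_p+u)^z+2P(a_p)$, because $\sigma$ is settled. If $D_{\tau(p)}>r$, then $e_p/2=a_p\le r<e_p$, so $\xi_p\ge1/2$. The claim follows in both cases.

For a large absolute constant $C_1$, define the \emph{nominal value} of a swap $(A,F)$ as
\[
\sum_{p\text{ credited to it}}\bigl(a_p^z-b_p^z-C_1\err_p\bigr)-\sum_{\sigma(p)\in A}\bigl((b_p^z-a_p^z)_++C_1\err_p\bigr).
\]
The nominal values sum to some $V\ge\cost(\sigma)-\cost(\tau)-O(\sum_Y\err_p)$. By~\eqref{E:err}, it suffices to construct a safe plan of expected value at least $c'V/L$. We may assume $V>0$. Choose the batch of largest nominal value, and discard its groups of negative nominal value. Assign its $j$th smallest scale to slot $j$.

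\emph{Surviving groups.} At each scale, the facilities opened or closed by a group have at most $\chi$ hub colors. Pad these to exactly $\chi$ colors by a fixed rule. Call the group \emph{selected} if these are the active colors at each of its scales, and every center that it closes has the slot assigned to its scale. This happens with probability bounded below by a positive constant. Conditioning on it does not change the distribution of the hub systems, or of the slots of centers outside the group.

Condition on a group being selected, and fix a substitute $w$ as in Lemma~\ref{L:swaps}(iii) for one of its swaps, in slot $j$. Say that $w$ \emph{works} if $w\in F$ and $\hat d(v,w)\le m+2u$, or if $w\in S_{<j}$. If $w\in F$, it works with probability at least $1-\eta$ by Lemma~\ref{L:hubs}(b). If $w\in S$ is closed by this group, it is closed at a lower scale, so it works. Any other $w\in S$ has slot $0$ with probability $1-\eta$. When $w$ works,
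\begin{equation}\label{E:sub}
\est(v)\le m+3u
\end{equation}
holds in this slot whenever the swap is included, whatever else is included.

For each center $s$ closed by the group, apply this with $v=s$ and with $o$ the center of $O$ nearest to $s$. Here $m=D_s\le r$. The selected group \emph{survives} if all these substitutes work, and then $\est(s)\le r+3u\le2r$ for each such $s$. Given selection, it survives with probability at least $1-qt\eta\ge1/2$. The surviving groups together form a plan, which is safe by Lemma~\ref{L:groups}.

\emph{Expected value.} Condition on one group surviving. Each failure probability $\eta$ above, or in Lemma~\ref{L:hubs}(b), becomes at most $2\eta$.

A client credited to the group has $\est(p)\le b_p+u$ except with probability $2\eta$. Profits are nonnegative, so its expected profit is at least $a_p^z-b_p^z-O(\err_p)$.

Next, suppose the group closes $\sigma(p)$ at scale $r$. There are two cases.
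\begin{itemize}
\item If $e_p>r$, then $r\le\xi_pe_p$. The loss is at most $c^+(a_p+2r)-c^-(a_p)=O(\err_p)$.
\item If $e_p\le r$, then $u<D_{\sigma(p)}\le e_p$, so $u=\xi_pe_p$ and $r\le\Gamma e_p$. Apply~\eqref{E:sub} with $v=p$ and $o=\tau(p)$, and apply Lemma~\ref{L:hubs}(b) to $p$ and $\sigma(p)$. Except with probability $4\eta$, both $\est(p)$ and $\hat d(p,\sigma(p))$ are at most $\max\{a_p,b_p\}+3u$. The loss is then at most $(b_p^z-a_p^z)_++O(\err_p)$. It is always $O(\Gamma^2e_p^z)$, and $\eta\Gamma^2\le\beta$.
\end{itemize}
In both cases the expected loss is at most $(b_p^z-a_p^z)_++O(\err_p)$.

So, given that a group survives, its expected credited profit minus its expected loss is at least its nominal value. No profit is credited twice, and every nonzero loss belongs to one surviving group. Each group survives with at least a constant probability and has nonnegative nominal value. Since there are $O(L)$ batches, linearity of expectation completes the proof.
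\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:step}]
Let $\tau$ be any solution. Recentering has expected gain at least $\Rec(\sigma)/2$. By Lemmas~\ref{L:sound}, \ref{L:dp}, \ref{L:spare}, and~\ref{L:plan}, the second center set has expected gain at least
\[
\frac{c'}L\bigl(\cost(\sigma)-\cost(\tau)-\Rec(\sigma)-C\,Q(\sigma,\tau)\bigr)
\]
for an absolute constant $C\ge2$. Gains are nonnegative, so we may assume $c'/L\le1/2$. The larger gain is at least the average of the two. Its expectation is therefore at least $c'\gain_{CP}(\sigma,\tau)/(2L)$.
\end{proof}

\section{Efficient Implementation of Local Search}\label{S:dp}

We now prove Lemma~\ref{L:dp}. We first compute proposals for one slot $j$ and one scale $r$, and then combine the scales.

\subparagraph*{Variables.}
For an active hub $x$, let $\lambda_x$ be the least $\ell(f,x)$ over free $f\in T$ with $x\in H(f)$, or $\infty$ if there is none. It has $O(1)$ possible values, and
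\[
\est(v)=\min\Bigl\{\est_0(v),\ \min_{x\in H(v)\text{ active}}\bigl(\ell(v,x)+\lambda_x\bigr)\Bigr\}.
\]
Here $\est_0$ accounts for $S_{<j}$ and for the centers of $S_j$ that are not free. It can be precomputed in $O(n\log n)$ time.

By~\eqref{E:loss}, the value of a proposal is a sum of nonincreasing functions of the individual numbers $\est(p)$, minus a fixed fee for each closed center. We may therefore guess the $\lambda_x$, and require only that each finite guess be \emph{witnessed} by a free $f\in T$ with $\ell(f,x)\le\lambda_x$. Such guesses never overstate the value and never hide a violation of $\est(s)\le2r$. The correct guesses give the exact value.

\subparagraph*{Dynamic program.}
Take a depth-first forest of the graph induced by the active hubs, and add a common root. Its height is at most $2^\chi$, by (T3). The active hubs of a vertex form a clique, so they lie on one root path. Attach a leaf for each client and each free facility below its deepest active hub, or below the root if it has none.

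A \emph{state} of a node specifies the guesses at the hubs above it, and which of these are witnessed in its subtree. There are $O(1)$ states per node. For each state we keep a list of records $(n_+,n_-,\text{value})$ of partial solutions.

A client leaf evaluates its function of $\est$. A facility leaf chooses whether to be in $T$; if it closes a center $s$, it checks $\est(s)\le2r$ and pays the fee. A hub tries each of its own guesses, merges its children, and checks that a finite guess is witnessed. The root only merges its children. A merge adds records and takes the union of the witnessed sets. Merging children along balanced binary trees gives $O(n)$ merges and total depth $O(\log n)$.

\subparagraph*{Trimming.}
After each operation, bucket the records by rounding $n_+$ and $n_-$ to powers of $1+\nu$, treating zero separately. Keep the most valuable record in each bucket, with its exact counts. Choose $\nu=\Theta(1/\log n)$ small enough that the factor $\kappa$ accumulated over the total depth and $q$ further trimmings satisfies $\kappa^2\le1+1/M$. Lists have $O(\log^4n)$ records, so one slot and scale take $O(n\log^8n)$ time.

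\subparagraph*{Combining scales.}
To list the plans that end with slot $j$ at scale $r$, add the root list for $(j,r)$ to the lists of plans that end with slot $j-1$ at smaller scales, and trim. Start from the empty plan. The total running time is $O(nL^9)$.

For every safe plan with counts $n_\pm$, some final record has at least its value and counts $n'_+\le\kappa n_+$ and $n'_-\ge n_-/\kappa$. If $(1+1/M)n_+\le n_-$, then $n'_+\le n'_-$. If $n_+<M$ and $n_+\le n_-$, integrality gives $n'_+\le n_+\le n'_-$. So the best feasible record proves Lemma~\ref{L:dp}. \qed

\section{Exact Clustering of Stable Instances}

Corollary~\ref{C:descent} needs a bound on $\Psi_P$, but returns a bound only on $\Psi_{CP}$. We show that on a stable instance, recentering turns the second kind of bound back into the first.

For solutions $\sigma$ and $\tau$, let $\old=\sum_Ya_p^z$ and $\new=\sum_Yb_p^z$. Define
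\[
\Phi_\lambda(\sigma)=\max_\tau\bigl(\old-(1+\lambda)\new\bigr).
\]
The maximizers are the optimal solutions of the \emph{$(\sigma,\lambda)$-perturbation}, which multiplies the cost of every connection not used by $\sigma$ by $1+\lambda$. For a stable instance and $\lambda\le\varepsilon$, they have clusters $X_i^*$.

We need center proximity~\cite{abs} for centers that are only nearly optimal.

\begin{lemma}\label{L:prox}
In an $\alpha$-stable instance, let $\tau$ have clusters $X_i^*$ with centers $o_i$, where $\cost(X_i^*,o_i)\le(1+\varepsilon/3)\opt(X_i^*)$ for all $i$. Then $d(x,o_i)\le(7/\varepsilon)\,d(o_i,o_j)$ for all $x\in X_i^*$ and $j\ne i$.
\end{lemma}

\noindent The proof is in Appendix~\ref{A:prox}.

\begin{lemma}\label{L:reset}
Let the instance be $\alpha$-stable, let $0\le\lambda\le\varepsilon/6$, and let $\sigma$ be any solution.
\begin{enumerate}
\item[(a)] If $\Phi_{\varepsilon/6}(\sigma)<\varepsilon/16$, then $\sigma$ has the optimal clusters.
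\item[(b)] For each cluster $X_s$, let $s'$ be a facility with $\cost(X_s,s')\le\min\{\cost(X_s,s),(1+\lambda)\opt(X_s)\}$. Let $\sigma'$ be a nearest-center assignment to a set $S'$ of $k$ facilities containing all the $s'$. Then $\Phi_\lambda(\sigma')=O(\varepsilon^{-3})\,\Phi_{\varepsilon/6}(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be optimal for the $(\sigma,\varepsilon/3)$-perturbation. It has clusters $X_i^*$. Each of its centers $o_i$ is best for $X_i^*$ under the perturbed costs, so Lemma~\ref{L:prox} applies. Also $\old\ge(1+\varepsilon/3)\new$, which gives
\begin{equation}\label{E:close}
\Phi_{\varepsilon/6}(\sigma)\ge\old-(1+\varepsilon/6)\new\ge\frac\varepsilon{16}(\old+\new).
\end{equation}
If $\tau\ne\sigma$, then $\old+\new\ge1$. This proves (a).

For (b), split each cluster $X_s$ into $U_s=X_s\setminus Y$ and $Y_s=X_s\cap Y$. Put $E_s=\varepsilon^{-2}\sum_{p\in Y_s}e_p^z$. By~\eqref{E:close}, it suffices to show that $\Phi_\lambda(\sigma')=O(\sum_sE_s)$.

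If $U_s\ne\emptyset$, then $s=o_i$ and $U_s=X_i^*\setminus Y$ for some $i$. We claim that in this case every facility $f$ satisfies
\begin{equation}\label{E:star}
\cost(U_s,f)\le\cost(U_s,s)\quad\Longrightarrow\quad\cost(Y_s,f)=O(E_s).
\end{equation}
Indeed, some $x\in U_s$ has $d(x,f)\le d(x,s)$. Each $p\in Y_s$ has $\tau(p)=o_j$ for some $j\ne i$. Hence $d(s,f)\le2d(x,s)\le(14/\varepsilon)d(o_i,o_j)\le14e_p/\varepsilon$, proving the claim.

We draw two conclusions. First,
\begin{equation}\label{E:one}
\cost(Y_s,s')=O(E_s).
\end{equation}
This is clear if $\cost(Y_s,s')\le\cost(Y_s,s)$. Otherwise $\cost(U_s,s')<\cost(U_s,s)$, and~\eqref{E:star} applies to $s'$. Second, every facility $f$ satisfies
\begin{equation}\label{E:two}
\cost(U_s,s')-(1+\lambda)\cost(U_s,f)\le O(E_s).
\end{equation}
This is trivial if $U_s$ is empty. If~\eqref{E:star} applies to $f$, use $\cost(X_s,s')\le(1+\lambda)\cost(X_s,f)$. Otherwise the left side is at most $\cost(X_s,s)-\cost(U_s,s)\le E_s$.

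Finally, $\Phi_\lambda(\sigma')$ is attained by a solution that sends each $X_i^*$ to one facility $f_i$. If $f_i\in S'$, then $X_i^*$ contributes at most zero, because $\sigma'$ uses nearest centers. If $f_i\notin S'$, it contributes at most
\[
\sum_{p\in X_i^*}\bigl(d(p,\sigma(p)')^z-(1+\lambda)d(p,f_i)^z\bigr).
\]
Sum over these $i$. Bound the clients in $Y$ by~\eqref{E:one} and the others by~\eqref{E:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:stable}]
Let $\beta=\varepsilon/(16C)$, $P(x)=\beta x^z$, and $\lambda=2\beta/(1-\beta)$. From the definitions,
\[
\Psi_P=(1-\beta)\Phi_\lambda\qquad\text{and}\qquad\Phi_{\varepsilon/6}\le2\Psi_{CP}\le2\Psi_P.
\]
Start with any nearest-center assignment and $g=n\Delta^z$. We maintain $\Psi_P(\sigma)\le g$.

In each phase, apply Corollary~\ref{C:descent} with $K$ a large multiple of $\varepsilon^{-3}$. Then apply Lemma~\ref{L:center} to the resulting clusters. Put $s'=f_{X_s}$ if $w_{X_s}/(1+\beta)<\cost(X_s,s)$, and $s'=s$ otherwise. Since $c^+(x)=(1+\beta)x^z$, these centers satisfy the hypothesis of Lemma~\ref{L:reset}(b) with high probability. Their nearest-center assignment has $\Psi_P=O(\varepsilon^{-3}g/K)\le g/2$. We continue from it and halve $g$.

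After $O(L)$ phases, $g<\varepsilon/32$, and the clusters are optimal by Lemma~\ref{L:reset}(a). The total time is $O(nL^{13})$.
\end{proof}

\section{Certified Clustering of Arbitrary Instances}

Without stability we cannot return to the smaller penalty. Instead we multiply the penalty by $C$ in each phase, but only on connections whose cost is within a polynomial factor of the current bound $g$. Cheaper connections are negligible, and we show that more expensive ones no longer take part in any improvement. We may assume $\gamma\le1$.

\subparagraph*{Algorithm.}
Put
\[
K=\max\{n^{\gamma/2},C^2,6/\varepsilon\},\qquad J=1+\lceil2/\gamma\rceil,\qquad\beta=\frac{\varepsilon}{6C^{J+2}}.
\]
For $m\ge0$, let $g_m=n\Delta^z/K^m$ and
\[
\rho_m(x)=\frac\varepsilon{6C^2}\Bigl(\frac{x^z}{g_m}\Bigr)^{\log_KC},\qquad
P_m(x)=x^z\min\{\varepsilon/3,\max\{\beta,\rho_m(x)\}\}.
\]
Then $\rho_{m+1}=C\rho_m$ and $P_{m+1}\ge P_m$. Each $P_m$ is a $\beta$-penalty, because $z\log_KC\le1$. Note that $\beta$ is a constant.

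Let $\sigma_0$ be any nearest-center assignment. Obtain $\sigma_{m+1}$ from $\sigma_m$ by Corollary~\ref{C:descent}, with penalty $P_m$, bound $g_m$, and parameter $2K$. Return the first $\sigma_m$ for which $\rho_m(1)>\varepsilon/3$. There are $O(L)$ phases, so the running time is $O(n^{1+\gamma}L^{13})$.

\begin{lemma}\label{L:schedule}
With high probability, the following hold in every phase $m$.
\begin{enumerate}
\item[(a)] Suppose that $\tau$ differs from $\sigma_m$ on a client $p$ with $\rho_m(\max\{a_p,b_p\})>\varepsilon/3$. Then $\gain_{P_m}(\sigma_m,\tau)<0$.
\item[(b)] $\Psi_{P_m}(\sigma_m)\le g_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, part (a) is vacuous because $\rho_0(x)\le\varepsilon/6$ for $x\le\Delta$. Part (b) holds because $\cost(\sigma_0)\le g_0$. Now let $m\ge1$.

For (a), let $x=\max\{a_p,b_p\}$, and let $j<m$ be the last index with $\rho_j(x)\le\varepsilon/6$. Then $\rho_j(x)>\varepsilon/(6C)$, which means $x^z>Kg_j$. Every phase from $j$ on had nonnegative gain under its own penalty, and hence under the smaller penalty $P_j$. By~\eqref{E:pot} and induction, $\Psi_{P_j}(\sigma_m)\le g_j$. Since $P_m(x)-P_j(x)\ge\varepsilon x^z/6$,
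\[
\gain_{P_m}(\sigma_m,\tau)\le\gain_{P_j}(\sigma_m,\tau)-\frac\varepsilon6x^z<g_j-\frac\varepsilon6Kg_j\le0.
\]

For (b), Corollary~\ref{C:descent} gives $\Psi_{CP_{m-1}}(\sigma_m)\le g_m/2$ with high probability. Let $\tau$ attain $\Psi_{P_m}(\sigma_m)\ge0$. Let $x$ be one of the at most $2n$ numbers $a_p,b_p$ with $p\in Y$. By (a), $\rho_m(x)\le\varepsilon/3$.

If $\rho_{m-1}(x)\ge\beta$, then $P_m(x)=CP_{m-1}(x)$. Otherwise $x^z<g_{m-1}K^{-J}\le g_m/n$, so $CP_{m-1}(x)=C\beta x^z\le g_m/(4n)$. Summing over these numbers,
\[
\gain_{P_m}(\sigma_m,\tau)\le\gain_{CP_{m-1}}(\sigma_m,\tau)+g_m/2\le g_m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cert}]
Let $\sigma=\sigma_m$ be the output, and let $\tau\ne\sigma$. Every client on which they differ has $\max\{a_p,b_p\}\ge1$, so Lemma~\ref{L:schedule}(a) applies. Hence
\[
\old-\new<\frac\varepsilon3(\old+\new),
\]
which implies $\old<(1+\varepsilon)\new$. Thus $\sigma$ is the unique optimal solution of the $(\sigma,\varepsilon)$-perturbation.
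\end{proof}

\appendix
\section{Appendix}

\subsection{Stability Properties}\label{A:prox}

\begin{proof}[Proof of Lemma~\ref{L:prox}]
Multiply the cost of $(x,o_i)$ by $1+\varepsilon/3$. Leave unchanged the cost of $(x,o_j)$, and of $(p,\tau(p))$ for every $p\ne x$. Multiply all other costs by $1+\varepsilon$.

Under these costs, $o_l$ is a best center for $X_l^*$ whenever $l\ne i$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, either $o_i$ or $o_j$ is a best center for $X_i^*$. By stability, giving each set $X_l^*$ a best center yields an optimal solution. Choosing $o_j$ for $X_i^*$ would merge two optimal clusters, which stability forbids. So $\tau$ is optimal.

Moving $x$ to $o_j$ changes the clusters, so it strictly increases the perturbed cost. Hence $d(x,o_j)^z>(1+\varepsilon/3)d(x,o_i)^z$, and so $d(x,o_j)\ge(1+\varepsilon/7)d(x,o_i)$. The triangle inequality gives $d(o_i,o_j)\ge(\varepsilon/7)d(x,o_i)$.
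\end{proof}

\subsection{Euclidean Instances}\label{A:euclid}

We reduce instances in $\R^h$ to graph instances by a change of metric, following~\cite{acmtw}. If $\F$ is finite, put $\F'=\F$, and let $n$ and $\Delta$ refer to $X\cup\F$.

If $\F=\R^h$, let $n$ and $\Delta$ refer to $X$, scaled to minimum distance $1$. Let $\zeta$ be a small power of two depending on $h$ and $\varepsilon$. For every $p\in X$ and every power of two $\mu\in[1/4,2\Delta]$, take the points of the grid $\zeta\mu\mathbb Z^h$ within $2\mu$ of $p$. Discard those within $\zeta$ of $X$, and add $X$. The resulting set $\F'$ has $O(nL)$ points and spread $O(\Delta)$.

Let $Z\subseteq X$ have at least two points and optimal center $o$, and put $\mu_Z=(\opt(Z)/|Z|)^{1/z}$. Then $1/4\le\mu_Z\le\Delta$, and some point of $Z$ lies within $\mu_Z$ of $o$. So $\F'$ has a point within $O(\sqrt h\,\zeta\mu_Z)$ of $o$. For small $\zeta$, it therefore contains a $(1+\varepsilon/5)$-approximate center for every subset of $X$.

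In either case, let $G$ be a spanner of $X\cup\F'$ with linearly many edges that stretches connection costs by at most $1+\varepsilon/5$. It can be built in near-linear time~\cite{ck}, and its metric has doubling dimension $O(h)$.

Take any perturbation of the connection costs in $G$ by factors in $[1,1+\varepsilon/5]$. Extend it to $\F\setminus\F'$ using $1+\varepsilon$ times the Euclidean cost. Since $(1+\varepsilon/5)^3\le1+\varepsilon$, this is an $\alpha$-perturbation of the Euclidean instance. For the same reason, any center outside $\F'$ can be replaced by one in $\F'$ at no extra perturbed cost. So every optimal solution of the perturbed graph instance is optimal for an $\alpha$-perturbation of the Euclidean instance.

In particular, an $\alpha$-stable Euclidean instance gives a $(1+\varepsilon/5)^{1/z}$-stable graph instance with the same clusters. Applying Theorems~\ref{T:stable} and~\ref{T:cert} to $G$ with this parameter proves both results in $\R^h$, with one additional factor of $L$ in the running time.

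\end{document}
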